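# When finitely many invariance conditions suffice for nested signal temporal logic: completeness without a robustness margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree and barrier methods for nested signal temporal logic (STL) replace a formula by finitely many conditions of the form "stay in this set during this time interval". We prove that, for a broad class of systems, such conditions lose nothing beyond an arbitrarily small fraction of the input range. The systems are control-affine with uniform relative degree. The predicates are non-strict inequalities on the output that are affine in suitable local coordinates, and the inputs must be able to keep the output sliding along their boundaries. If a bounded-time formula is satisfied, within a given compact set of states, by inputs in a convex body $U$, then a finite list of invariance conditions implies the formula and is feasible with inputs in $(1+\varepsilon)U$. No robustness margin is assumed, and the original trajectory may switch infinitely often. For a fixed system, predicates and horizon, the list has size polynomial in $1/\varepsilon$ and in the length of the formula. For integrator chains with affine predicates and rational data, this yields a terminating synthesis procedure. If predicates constrain two different derivative orders, then in sufficiently high dimension no input reserve restores completeness or decidability.

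## I. Introduction

Signal temporal logic (STL) [1] describes timed requirements on continuous signals. A common route from a formula to a controller is to translate the formula into finitely many set invariance conditions, which are then enforced by control barrier functions (CBFs) [2] or reachability analysis [3].

Yu, Tan and Dimarogonas [4] extended this route to nested temporal operators. Their signal temporal logic tree (sTLT) attaches a set and a time interval to each subformula. Later work handles the repeated visits that nesting requires [5], gives satisfaction conditions through operators on value functions [6], and adds disturbance rejection [7]. Related planners search over piecewise linear or spline trajectories [8]–[10]. For all such finite descriptions there is a question of completeness: if the task can be done, can it be done in a way that has a finite description?

When the formula holds with a positive robustness margin, uniform continuity gives a positive answer, with a size bound that diverges as the margin vanishes. Many natural tasks have no margin. Examples are passing between two abutting regions, reaching an exact waypoint, and keeping contact with a surface. A satisfying trajectory may then meet the predicate boundaries on a Cantor set of times, and an arbitrarily small perturbation may violate the formula. Standard completeness and approximation results avoid this situation by strengthening the specification [11], requiring clearance [12], or pushing trajectories into the interior of the constraints [13], [14].

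Our starting point is a device in the case studies of [4]. The sets there are designed for a shrunken input set, and the resulting reserve is observed to help feasibility. We show that an input reserve can take the place of the robustness margin. The contributions are as follows.

1. Consider a system of uniform relative degree with $p$ outputs and locally affine, non-strict predicates that satisfy a sliding condition (Assumptions 1–3). Every trajectory in a compact set can be replaced by one with $O(\varepsilon^{-4p-2})$ pieces and inputs in $(1+\varepsilon)U$. The replacement satisfies every predicate *at every instant* at which the original does (Theorem 1).
2. Under the same assumptions, finitely many invariance conditions are complete, up to this reserve, for all bounded-time formulas. Until, disjunction, arbitrary nesting and punctual intervals are allowed (Theorem 2).
3. For integrator chains with affine predicates and rational data, one can compute a semialgebraic set lying between the satisfiable initial states for $U$ and those for $(1+\varepsilon)U$ (Theorem 3). With predicates on two derivative orders, such as position and velocity, this is impossible in some fixed dimension, whatever the reserve (Theorem 4).

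The main step is a sign-preserving spline approximation theorem. Copositive approximation [15] treats scalar functions with finitely many sign changes. Here the curve is vector-valued, the sign changes are unrestricted, and a convex constraint on the highest derivative must be nearly preserved. Our choice of interval lengths follows the Calderón–Zygmund arguments of smooth selection theory [16], which controls norms up to constant factors. The negative result adapts simulations by piecewise constant derivative systems [17] and their compression into bounded time [18], [19].

Section II states the problem. Section III proves the results. Section IV treats examples and the role of the assumptions, and Section V concludes.

## II. Preliminaries and Problem Formulation

**Notation.** The Euclidean norm is $|\cdot|$, and $K^\varepsilon$ is the closed $\varepsilon$-neighborhood of $K$. Fix an integer $r\ge1$. For a compact interval $J$, let $W(J)$ be the set of $C^{r-1}$ curves on $J$ whose derivative of order $r-1$ is Lipschitz. The *jet* of $y$ at $t$ is $(y(t),\dots,y^{(r-1)}(t))$. A *spline* is a member of $W(J)$ made of finitely many polynomial pieces. Statements about inputs and $r$th derivatives hold almost everywhere.

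Consider the system

$$\dot x=f(x)+B(x)u,\qquad y=h(x),\tag{1}$$

with $x\in\mathbb R^n$, $u,y\in\mathbb R^p$, smooth $f,B,h$, and measurable inputs. The input set $U$ is compact and convex and has $0$ in its interior.

### A. Signal temporal logic

Let $g_1,\dots,g_m:\mathbb R^p\to\mathbb R$ be smooth. Formulas are given by

$$\varphi::=\mu_i\mid\neg\mu_i\mid\varphi_1\wedge\varphi_2\mid\varphi_1\vee\varphi_2\mid\varphi_1\mathsf U_{[a,b]}\varphi_2\mid\mathsf F_{[a,b]}\varphi\mid\mathsf G_{[a,b]}\varphi ,$$

with real $0\le a\le b<\infty$. The literal $\mu_i$ means $g_i(y)\ge0$, and $\neg\mu_i$ means $g_i(y)\le0$. This closed reading of negation is the one used for the leaves of the sTLT in [4]. Example 1 shows that it is needed.

We write $|\varphi|$ for the number of leaves of the syntax tree. The *horizon* of $\varphi$ is the largest sum of upper time bounds along a branch. Trajectories are defined on $[0,T]$, where $T>0$ is at least the horizon.

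The truth set of a literal is the set of times in $[0,T]$ at which it holds. Other truth sets are obtained by reading $\wedge,\vee$ as intersection and union, and by

$$\begin{aligned}
\mathsf F_{[a,b]}E&=\{t\ge0:(t+[a,b])\cap E\ne\emptyset\},\\
\mathsf G_{[a,b]}E&=\{t\ge0:t+[a,b]\subseteq E\},\\
E_1\mathsf U_{[a,b]}E_2&=\{t\ge0:\exists t'\in(t+[a,b])\cap E_2,\ [t,t']\subseteq E_1\}.
\end{aligned}$$

A trajectory *satisfies* $\varphi$ if $0$ belongs to the truth set of $\varphi$.

### B. Assumptions

Let $X\subset\mathbb R^n$ be compact and let $\Omega\supset X$ be open. Lie derivatives are denoted by $L$.

**Assumption 1 (Uniform relative degree).** On $\Omega$, $L_BL_f^kh=0$ for $0\le k\le r-2$, and $\Delta=L_BL_f^{r-1}h$ is invertible.

Thus the jet of $y$ is a function of $x$, and $y^{(r)}=L_f^rh(x)+\Delta(x)u$. Internal dynamics are allowed and need not be stable.

**Assumption 2 (Locally affine predicates).** Every point of $h(X)$ has a neighborhood with a smooth chart $\Phi$ on which $g_i=e_i\cdot(\ell_i\circ\Phi)$ for all $i$, with $e_i$ smooth and positive and $\ell_i$ affine, possibly constant.

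This holds for every family of affine predicates, however degenerate. It also holds if, at each point, the functions $g_i$ that vanish there have linearly independent gradients, since they can then be used as coordinates.

**Assumption 3 (Sliding).** Let $x\in\Omega$ and $S\subseteq\{1,\dots,m\}$. If the functions $g_i(y)$, $i\in S$, and their first $r-1$ time derivatives vanish at $x$, then some $u\in U$ makes all their $r$th derivatives vanish at $x$.

For the integrator chain $y^{(r)}=u$ with affine predicates, all three assumptions hold globally, with $u=0$ in Assumption 3.

### C. Problem formulation

**Problem 1.** Suppose that $\varphi$ is satisfiable from $x_0$ with inputs in $U$, and let $\varepsilon>0$. Determine whether there are finitely many invariance conditions that imply $\varphi$ and can be met from $x_0$ with inputs in $(1+\varepsilon)U$. If so, bound their number and compute them.

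Replacing $U$ by $U/(1+\varepsilon)$ gives the equivalent version in which the task is feasible for a shrunken input set and the true input bound is respected.

## III. Solving the Control Synthesis Problem

Section III-A defines the invariance conditions, and Section III-B constructs the splines. Section III-C proves completeness. Section III-D gives the algorithm, and Section III-E shows where computation becomes impossible.

### A. Finite codings and their semantics

**Definition 1 (Finite coding).** A *finite coding* of $\varphi$ assigns to each node $\psi$ of its syntax tree a finite, possibly empty, union $E_\psi$ of compact intervals, such that:

- $0\in E_\varphi$, and the sets at the leaves lie in $[0,T]$;
- at each other node, $E_\psi$ is contained in the result of applying the operator of that node to the sets of its children.

A trajectory *obeys* the coding if every leaf literal $\psi$ holds throughout $E_\psi$.

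Each interval at a leaf is one invariance condition. The constraints at the other nodes involve only times.

**Remark 1.** Definition 1 extends the time interval coding of [4], which uses one interval per node along each path. One interval is not enough. For $\mathsf G_{[0,2]}\mathsf F_{[0,1]}\mu$ it requires $\mu$ throughout an interval of length $2$, although visits at times $1$ and $2$ suffice. We therefore do not use the equivalence stated in [4, Theorem 1].

**Lemma 1.** *A trajectory that obeys a finite coding of $\varphi$ satisfies $\varphi$. Conversely, suppose that a trajectory satisfies $\varphi$ and that the truth set of each literal has at most $\nu$ components. Then it obeys a finite coding with at most $\nu|\varphi|$ intervals per node.*

*Proof.* All operators are monotone. By induction, each $E_\psi$ of an obeyed coding lies in the truth set of $\psi$, which proves the first claim.

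For the second, take the truth sets themselves, computed by interval operations as in [1]. The operators $\mathsf F$ and $\mathsf G$ do not increase the number of components. Union and intersection give at most the sum of the two numbers. The set $E_1\mathsf U_{[a,b]}E_2$ is the union of the compact intervals $I\cap((I\cap I')-[a,b])$ over intersecting components $I$ of $E_1$ and $I'$ of $E_2$. The number of such pairs is again at most the sum. ∎

### B. Design of sign-preserving splines

**Definition 2 (Domination).** A curve $z$ *dominates* $y$ with respect to a family of functions if, for every function $g$ in the family and every $t$,

$$g(y(t))\ge0\Rightarrow g(z(t))\ge0,\qquad g(y(t))\le0\Rightarrow g(z(t))\le0 .$$

By monotonicity, a curve that dominates $y$ with respect to the predicates satisfies every formula that $y$ satisfies.

The construction has two ingredients. If a predicate function has a large jet, matching a few jets preserves its sign. If all predicate functions keep small jets over many steps, they can be damped to zero at little cost. The first ingredient is the next lemma. Put $\Gamma=2^{r^2+2r+3}$.

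**Lemma 2.** *Let $I$ have length $\delta>0$ and an endpoint $t_0$. Let $e\in W(I)$ be scalar, with $|e^{(r)}|\le1$ and*

$$\max_{0\le k<r}\ |e^{(k)}(t_0)|/\delta^{r-k}\ge\Gamma .\tag{2}$$

*There is a set $Z$, consisting of the endpoints of $I$ and at most $r(r-1)/2$ other points, with the following property. If $\tilde e\in W(I)$ has $|\tilde e^{(r)}|\le2$ and the same jets as $e$ on $Z$, then $\tilde e$ and $e$ have the same sign everywhere on $I$.*

*Proof.* Let $A_k=|e^{(k)}(t_0)|/\delta^{r-k}$, and choose $k<r$ maximizing $4^kA_k$. Then $A_k\ge4^{-r}\Gamma\ge16$ and $A_{k+i}\le4^{-i}A_k$. Taylor's formula gives, on $I$,

$$|e^{(k)}|\ge\left(\tfrac23A_k-1\right)\delta^{r-k}\ge\tfrac12A_k\delta^{r-k}=:A .$$

By Rolle's theorem, $e^{(j)}$ has at most $k-j$ zeros for $j<k$. Let $Z$ consist of these zeros and the endpoints, and put $d(t)=\operatorname{dist}(t,Z)$.

On each component of $I\setminus Z$, the functions $e,\dots,e^{(k)}$ have constant nonzero signs. We claim that

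$$|e^{(k-i)}(t)|\ge2^{-i(i+1)/2}A\,d(t)^i,\qquad 0\le i\le k .$$

The case $i=0$ was just shown. For $i\ge1$, the function $|e^{(k-i)}|$ is monotone on the component. Integrate the bound for $i-1$ over the interval of length $d(t)/2$ next to $t$, on the side where this function is smaller. There $d\ge d(t)/2$, and the claim follows.

Taking $i=k$ and using $d\le\delta$ gives

$$|e(t)|\ge2^{-r^2-1}A_k\,d(t)^r\ge4d(t)^r .$$

Taylor's formula at the nearest point of $Z$ gives $|\tilde e(t)-e(t)|\le3d(t)^r$. So the signs agree off $Z$, and on $Z$ the values agree. ∎

A family of unit vectors is *$\kappa$-conditioned*, with $\kappa\ge1$, if for every nonempty subfamily $S$ and every $v$ in its span,

$$|v|\le\kappa\max_{n\in S}|n\cdot v| .$$

Every finite family is $\kappa$-conditioned for some $\kappa$, and the property passes to subfamilies.

**Proposition 1.** *Let $m\ge1$, and let $\mathcal L$ be a family of at most $m$ linear functions on $\mathbb R^p$. Assume that their normals are unit vectors, are $\kappa$-conditioned, and span a space of dimension at most $q$. Let $K$ be a compact convex subset of the unit ball with $0\in K$, and let $0<\varepsilon\le1$. For every $y\in W(J)$ with $y^{(r)}\in K$, there is a spline $z$ such that:*

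1. *$z$ and $y$ have the same jets at both ends of $J$;*
2. *$z^{(r)}\in K^\varepsilon$;*
3. *$z$ dominates $y$ with respect to $\mathcal L$;*
4. *$z$ has degree at most $(q+1)(2r-1)$ and at most $C\,m^q(\kappa/\varepsilon)^{4q+1}$ pieces.*

*The constant $C$ is computable from $r$ and $q$.*

*Proof.* We use induction on $q$. The hypotheses and conclusions are unchanged if time is scaled by a factor and the curve by the $r$th power of that factor. So take $J=[0,1]$. Below, $C_1,C_2,C_3$ are computable from $r$.

Let $V$ be the span of the normals. Let $P$ and $Q$ be the orthogonal projections onto $V$ and $V^\perp$. Put $\Theta=\kappa\Gamma$ and

$$\rho(t)=\max_{0\le k<r}\big(|Py^{(k)}(t)|/\Theta\big)^{1/(r-k)} .$$

Call an interval $I$ *short* if $0<|I|\le\rho(t_0)$ at one of its endpoints $t_0$, and *critical* if equality holds. If $V=\{0\}$ there are no short intervals. Step 1 is then not used, and Steps 2–4 prove the base case.

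*Step 1: short intervals.* Let $I$ be short. Then

$$\max_{k<r}|Py^{(k)}(t_0)|/|I|^{r-k}\ge\Theta,\tag{3}$$

with equality if $I$ is critical. Let $\mathcal L'$ consist of those $\ell\in\mathcal L$ for which $e=\ell(y)$ fails (2). If their normals spanned $V$, the left side of (3) would be less than $\kappa\Gamma$. Hence they span a space of dimension at most $q-1$.

Cut $I$ at the points given by Lemma 2 for all $\ell\in\mathcal L\setminus\mathcal L'$. This produces at most $mr^2$ subintervals. On each, apply the induction hypothesis to $\mathcal L'$ with accuracy $\varepsilon/4$.

The results join to a spline $\hat y$ on $I$ with $\hat y^{(r)}\in K^{\varepsilon/4}$. It has the jets of $y$ at all cuts and at both ends. It dominates $y$ with respect to $\mathcal L'$ by induction, and with respect to the rest of $\mathcal L$ by Lemma 2. If $I$ is critical, Taylor's formula at $t_0$ also gives

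$$|P\hat y^{(k)}(t)|\le5\Theta|I|^{r-k},\qquad t\in I,\ 0\le k<r.\tag{4}$$

*Step 2: two sweeps.* Let $N\ge2$ be an integer, fixed in Step 4. Divide $J$ into $N$ equal blocks, and consider one block $H=[t_-,t_+]$.

Start at $\alpha=t_-$. Repeatedly lay the critical interval $[\alpha,\alpha+\rho(\alpha)]$ and move $\alpha$ to its right end. Before each move, test the following rules in order and stop at the first that applies:

- (i) $\alpha+\rho(\alpha)\ge t_+$;
- (ii) $\rho(\alpha)=0$;
- (iii) at least $N$ intervals have been laid, and the last $N$ have total length at most $N^{-3}$.

Until the sweep stops, each group of $N$ consecutive intervals is longer than $N^{-3}$. Since $|H|=1/N$, at most $N^3$ intervals are laid.

If the sweep stops by (ii) or (iii), run the mirror-image sweep from $t_+$ towards $\alpha$. Its current point is $\beta$, and its rule (i) is $\beta-\rho(\beta)\le\alpha$.

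If either sweep stops by (i), the uncovered part of $H$ is itself short. Then $H$ is a union of at most $2N^3+1$ short intervals, and we call it *plain*. Otherwise the laid intervals cover $H$ except for a gap from $\alpha$ to $\beta>\alpha$. In both cases, Step 1 defines $\hat y$ on the covered part.

*Step 3: damping.* We define a function $\lambda:H\to[0,1]$. On a plain block put $\lambda=1$. Otherwise put $\lambda=0$ on the gap, and proceed as follows on its left.

- If the sweep stopped by (ii), put $\lambda=1$.
- If it stopped by (iii), put $\lambda=1$ up to the last $N$ intervals, and lower $\lambda$ by $1/N$ across each of them. Each step is a rescaled copy of the polynomial $\chi$ with $\chi(0)=0$, $\chi(1)=1$ and $\chi'(s)$ proportional to $s^{r-1}(1-s)^{r-1}$. Call these $N$ intervals a *ramp*.

Treat the right side symmetrically. On each interval $I$ of a ramp,

$$|\lambda^{(j)}|\le C_1/(N|I|^j),\qquad1\le j\le r.\tag{5}$$

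Let $v=\lambda P\hat y$ off the gap, and $v=0$ on it. At an end of the gap, $Py$ has zero jet under rule (ii), and $\lambda$ has zero jet under rule (iii). Therefore $v\in W(H)$. Moreover, $v$ has the jets of $Py$ at both ends of $H$.

Next we complete $v^{(r)}$ to a nearly admissible derivative $w$. Put

$$w=v^{(r)}+\lambda Q\hat y^{(r)}\ \text{ off the gap},\qquad w=Qc\ \text{ on the gap},$$

where

$$c=\frac{1}{\beta-\alpha+N^{-2}}\int_\alpha^\beta y^{(r)}\,dt .$$

Then $Pw=v^{(r)}$ throughout $H$.

Off the gap, Leibniz's rule together with (4) and (5) gives $|w-\lambda\hat y^{(r)}|\le C_2\Theta/N$, where we take $C_2\ge10$. The powers of $|I|$ cancel, so this bound holds however small the ramp intervals are. Also $\lambda\hat y^{(r)}\in K^{\varepsilon/4}$, because that set is convex and contains $0$.

On the gap, $c\in K$ because $K$ is convex and contains $0$. By (4) and the stopping rules, $|Py^{(r-1)}|\le5\Theta N^{-3}$ at $\alpha$ and at $\beta$. Hence $|w-c|=|Pc|\le10\Theta/N$. In all cases,

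$$w\in K^{\varepsilon/4+C_2\Theta/N}.\tag{6}$$

Let $d=Q(y^{(r)}-w)$, so that $|d|\le3$. On each short interval, $\hat y^{(r)}$ and $y^{(r)}$ have the same integral. So only the ramps and the gap contribute to $\int_Hd$. The ramps have total length at most $2N^{-3}$ and contribute at most $4N^{-3}$. The gap contributes $N^{-2}Qc$. Therefore

$$\Big|\int_Hd\,dt\Big|\le5N^{-2}.\tag{7}$$

*Step 4: restoring the final jet.* Join the blocks to obtain $v\in W(J)$ and functions $w,d$ on $J$. For $k<r$, the function $t^k$ varies by at most $r/N$ on a block. With (7), this gives

$$\Big|\int_0^1t^kd(t)\,dt\Big|\le(5+3r)/N,\qquad0\le k<r .$$

Let $\pi$ be the $V^\perp$-valued polynomial of degree less than $r$ that has these same $r$ moments. Then $|\pi|\le C_3/N$ on $J$. Define $z$ by $z^{(r)}=w+\pi$ and the initial jet of $y$.

The curves $Pz$ and $v$ have the same initial jet and the same $r$th derivative, so $Pz=v$. The moment conditions give $Qz$ the final jet of $Qy$. This proves claim 1.

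For $\ell\in\mathcal L$, we have $\ell(z)=\lambda\,\ell(\hat y)$ off the gaps and $\ell(z)=0$ on them. This proves claim 3.

Taking $N=\lceil2(C_2\Theta+C_3)/\varepsilon\rceil$ and using (6) proves claim 2.

When $V=\{0\}$, the spline has $N$ pieces of degree at most $2r-1$. Otherwise the degree exceeds that of $\hat y$ by at most $2r-1$. The largest required number of pieces $M_q(\varepsilon)$ satisfies

$$M_q(\varepsilon)\le N(2N^3+1)\,mr^2\,M_{q-1}(\varepsilon/4).$$

Since $N=O(\kappa/\varepsilon)$, claim 4 follows. ∎

### C. Relation between satisfiability and finite codings

Put $D=(p+1)(2r-1)$.

**Theorem 1.** *Let Assumptions 1–3 hold. There is a constant $C$, depending only on the system, $U$, $X$, $\Omega$, the predicates and $T$, with the following property. Let $0<\varepsilon\le1$, and let $x:[0,T]\to X$ be a trajectory of (1) with input in $U$. Then there is a trajectory $\tilde x$ with $\tilde x(0)=x(0)$ and input in $(1+\varepsilon)U$ such that:*

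1. *$|\tilde x-x|\le\varepsilon$ on $[0,T]$, and the two outputs have the same jet at $T$;*
2. *$h(\tilde x)$ dominates $h(x)$ with respect to $g_1,\dots,g_m$;*
3. *$[0,T]$ splits into at most $C\varepsilon^{-4p-2}$ intervals, on each of which $h(\tilde x)$ is a polynomial of degree at most $D$ in a chart of Assumption 2.*

*Proof.* Cut $[0,T]$ into equal intervals of small length $\delta$. All implied constants, and all smallness requirements on $\delta$, depend only on the data listed in the theorem.

By compactness, finitely many charts suffice. There is also a fixed radius such that the ball of that radius around any point of $X$ lies in a fixed compact subset of $\Omega$, and is mapped by $h$ into a fixed compact subset of one chart. Normalize the nonconstant $\ell_i$ to have unit normals $n_i$.

*Step 1: reduction on one interval.* Let $J=[t_0,t_0+\delta]$ and $\bar x=x(t_0)$, and take the chart $\Phi$ belonging to $\bar x$. The curve $\eta=\Phi(h(x))$ satisfies

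$$\eta^{(r)}=a_\Phi(x)+\Delta_\Phi(x)u,\tag{8}$$

where $a_\Phi,\Delta_\Phi$ are smooth and $\Delta_\Phi$ is invertible. Let $R\ge1$ be a uniform constant with $|a_\Phi+\Delta_\Phi u|\le R-1$ on the balls above, for all $u\in U$.

Let $S$ be the set of indices with $\ell_i$ nonconstant for which $\ell_i(\eta)/R$ fails (2) on $J$. For $i\in S$, the jet of $\ell_i(\eta)$ at $t_0$ is $O(\delta)$.

An inconsistent linear system has a positive minimal residual, and only finitely many systems occur here. So for small $\delta$ the functions $\ell_i$, $i\in S$, have a common zero. The jet of $\eta$ at $t_0$ is then within $O(\delta)$ of a jet for which all these functions have zero jet.

The map from states to jets of $\Phi\circ h$ is a submersion, a standard consequence of Assumption 1 [20, Lemma 5.1.1]. Hence the nearby jet is attained at some $x^*\in\Omega$ with $|x^*-\bar x|=O(\delta)$.

Because $e_i>0$, the functions $g_i(y)$, $i\in S$, also have zero jet at $x^*$. Assumption 3 and Leibniz's rule give $u^*\in U$ such that $c=a_\Phi(x^*)+\Delta_\Phi(x^*)u^*$ satisfies $n_i\cdot c=0$ for all $i\in S$.

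For a suitable uniform constant $C'$, the convex set

$$K=\big(a_\Phi(\bar x)+\Delta_\Phi(\bar x)U\big)^{C'\delta}$$

contains $c$ and the values of $\eta^{(r)}$ on $J$. For small $\delta$ it lies in the ball of radius $R$. Put

$$\xi(t)=\frac1{2R}\Big(\eta(t)-\Phi(h(x^*))-c\,\frac{(t-t_0)^r}{r!}\Big).$$

Then $\xi^{(r)}\in(K-c)/(2R)$, a convex subset of the unit ball that contains $0$. Moreover, $\ell_i(\eta)=2R\,n_i\cdot\xi$ for $i\in S$.

*Step 2: the new output.* Cut $J$ at the points given by Lemma 2 for the nonconstant $\ell_i$ with $i\notin S$. On each subinterval, apply Proposition 1 to $\xi$ and the normals $n_i$, $i\in S$, with accuracy $\delta\le1/2$. Undoing the substitution gives a spline $\tilde\eta$ on $J$. It has $O(\delta^{-4p-1})$ pieces of degree at most $D$, it has the jets of $\eta$ at the cuts and ends, and

$$\tilde\eta^{(r)}\in K^{2R\delta}.\tag{9}$$

It dominates $\eta$ for $i\in S$ by Proposition 1. It does so for the other nonconstant $\ell_i$ by Lemma 2, since $|\tilde\eta^{(r)}|\le2R$. Constant $\ell_i$ impose nothing.

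The jets of $\tilde\eta$ and $\eta$ differ by $O(\delta)$ on $J$, so $\tilde y=\Phi^{-1}(\tilde\eta)$ is defined. These curves join to $\tilde y\in W([0,T])$, which dominates $y=h(x)$ and has its jets at $0$ and $T$. Furthermore,

$$\tilde y^{(r)}=O(1),\qquad\tilde y^{(r-1)}-y^{(r-1)}=O(\delta).\tag{10}$$

*Step 3: realization.* Put $B_0=B\Delta^{-1}$ and $f_0=f-B_0L_f^rh$. Then $\dot x=f_0(x)+B_0(x)y^{(r)}$. Let $\tilde x$ solve the same equation from $x(0)$, with $\tilde y^{(r)}$ in place of $y^{(r)}$. We have

$$\tilde x(t)-x(t)=\int_0^t\Big[f_0(\tilde x)-f_0(x)+\big(B_0(\tilde x)-B_0(x)\big)\tilde y^{(r)}\Big]ds+\int_0^tB_0(x)(\tilde y-y)^{(r)}ds .$$

The map $s\mapsto B_0(x(s))$ is uniformly Lipschitz. Integration by parts and (10) show that the last integral is $O(\delta)$. Gronwall's inequality gives $|\tilde x-x|=O(\delta)$ for as long as $\tilde x$ stays within the fixed radius of $x$. For small $\delta$, this covers all of $[0,T]$.

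The curve $\tilde x$ is a trajectory of (1), with input $\tilde u=\Delta(\tilde x)^{-1}(\tilde y^{(r)}-L_f^rh(\tilde x))$. Its output has the initial jet and the $r$th derivative of $\tilde y$, so it equals $\tilde y$. On $J$ we have $|\tilde x-\bar x|=O(\delta)$. Equations (8) and (9) therefore give $\operatorname{dist}(\tilde u,U)=O(\delta)$.

If $U$ contains the ball of radius $\sigma$ around $0$, then $U^{\sigma\varepsilon}\subseteq(1+\varepsilon)U$. Choose $\delta$ comparable to a sufficiently small multiple of $\varepsilon$. The total number of pieces is then $O(\delta^{-4p-2})$, and all claims follow. ∎

We can now answer the first two parts of Problem 1.

**Theorem 2.** *Let Assumptions 1–3 hold, let $0<\varepsilon\le1$, and let $\varphi$ have horizon at most $T$. Suppose that a trajectory from $x_0$ stays in $X$, uses inputs in $U$, and satisfies $\varphi$. Then a trajectory from $x_0$ with inputs in $(1+\varepsilon)U$ obeys a finite coding of $\varphi$ with at most*

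$$C\,|\varphi|\,\varepsilon^{-4p-2}$$

*intervals per node. The constant $C$ depends on the same data as in Theorem 1, and not on $\varphi$, $x_0$ or $\varepsilon$.*

*Proof.* The trajectory $\tilde x$ of Theorem 1 satisfies $\varphi$ by domination. On each of its pieces, $g_i(h(\tilde x))$ has the sign of a polynomial of degree at most $D$. So the truth set of a literal has at most $D+1$ components per piece. Lemma 1 gives the coding. ∎

The restriction to finite codings also preserves optimal cost in the limit.

**Corollary 1.** *Under the hypotheses of Theorem 2, let $c:\mathbb R^p\to\mathbb R$ be convex and let $u$ be the original input. There is a trajectory from $x_0$ that obeys a finite coding of $\varphi$, has input $\tilde u\in(1+\varepsilon)U$, and satisfies*

$$\int_0^Tc(\tilde u)\,dt\le\int_0^Tc(u)\,dt+O(\varepsilon).$$

*Proof.* Choose $\bar c>\max_Uc$ and put $s_0=(c(0)+\bar c)/2$. Add an integrator chain $y_0^{(r)}=s_0+s$ with a new input $s$, and use the input set

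$$U_+=\{(u,s):u\in U,\ c(u)\le s_0+s\le\bar c\}.$$

This set is compact and convex and has $0$ in its interior. The extended system satisfies Assumptions 1–3, and the added states stay bounded on $[0,T]$. Apply Theorem 1 to the trajectory with $s=c(u)-s_0$.

Equality of the final jets gives $\int(s_0+\tilde s)=\int c(u)$. Since $(\tilde u,\tilde s)\in(1+\varepsilon)U_+$ and $c$ is locally Lipschitz, we have $c(\tilde u)\le s_0+\tilde s+O(\varepsilon)$. The coding is obtained as in Theorem 2. ∎

**Remark 2.** Additional continuous predicates on the full state, such as velocity limits, are preserved approximately, because $|\tilde x-x|\le\varepsilon$. Theorem 4 shows that in general they cannot be preserved exactly.

### D. The overall algorithm

Consider the integrator chain $y^{(r)}=u$ with nonconstant affine predicates $\ell_1,\dots,\ell_m$, normalized to have unit normals. After scaling, $U$ lies between the balls of radii $\sigma$ and $1$ around the origin.

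Choose $\kappa$ so that the normals are $\kappa$-conditioned and every subfamily without a common zero satisfies $\max_i|\ell_i(y)|\ge1/\kappa$ for all $y$. Let $\mathbb S_\varphi(U)$ be the set of initial states from which $\varphi$ is satisfiable with inputs in $U$.

**Theorem 3.** *Let $0<\varepsilon\le1$. From every state in $\mathbb S_\varphi(U)$, the formula $\varphi$ is satisfied by a spline with input in $(1+\varepsilon)U$, degree at most $D$, and at most*

$$M=\Big\lceil C(1+T)\,m^{p+1}\big(\kappa/(\sigma\varepsilon)\big)^{4p+2}\Big\rceil$$

*pieces, where $C$ is computable from $p$ and $r$.*

*Suppose also that $\varepsilon$, $T$, the time bounds and the unnormalized predicates are rational, and that $U$ is semialgebraic over $\mathbb Q$. Then one can compute a semialgebraic set $\mathbb X_{\rm root}$ with*

$$\mathbb S_\varphi(U)\subseteq\mathbb X_{\rm root}\subseteq\mathbb S_\varphi((1+\varepsilon)U).$$

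*For each rational $x_0\in\mathbb X_{\rm root}$, one can compute a finite coding and such a spline that obeys it.*

*Proof.* Let $y$ satisfy $\varphi$. Cut $[0,T]$ into $\lceil\kappa\Gamma T\rceil$ equal intervals, each of length $\delta\le1/(\kappa\Gamma)$. On one of them, the functions $\ell_i(y)$ that fail (2) satisfy $|\ell_i(y(t_0))|<\Gamma\delta^r\le1/\kappa$. The corresponding $\ell_i$ therefore have a common zero, which we take as the origin.

Cut at the points of Lemma 2 for the other predicates. Apply Proposition 1 on each subinterval with $K=U$ and accuracy $\sigma\varepsilon$. Joining the results gives a dominating spline with the stated bounds.

Let $\mathbb X_{\rm root}$ be the set of initial jets of splines that meet these bounds and obey a coding with at most $(D+1)M|\varphi|$ intervals per node. Lemma 1 gives both inclusions.

The knots, the coefficients and the coding endpoints form finitely many real variables. Every condition on them is a first-order statement over the ordered field of reals. Suitable values of $\kappa$ and $\sigma$ can be computed from the data. Effective quantifier elimination computes $\mathbb X_{\rm root}$, and an algebraic point can be computed in any nonempty semialgebraic set defined over $\mathbb Q$ [21]. ∎

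The procedure thus always terminates. It either returns an input in $(1+\varepsilon)U$ that satisfies $\varphi$ exactly, or proves that no input in $U$ satisfies $\varphi$.

**Remark 3 (Online feasibility).** Fix the returned coding. Let $\mathcal C(t)$ be the set of states at time $t$ from which its remaining conditions can be met with inputs in $(1+\varepsilon)U$. These sets are convex and form a controlled invariant family. Any trajectory that stays in them satisfies $\varphi$. A single family enforces all the conditions, so no question of compatibility between separate barriers arises. The sets may have empty interior, and we do not claim that a differentiable CBF with a Lipschitz feedback exists.

### E. Computational complexity

For fixed $p$ and $r$, the number of variables in Theorem 3 is polynomial in $|\varphi|$, the number of nodes, $m$, $T$, $\kappa$, $1/\sigma$ and $1/\varepsilon$. It does not involve a margin or the widths of the time windows. However, $\kappa$ can be exponential in the bit length of the predicates, and quantifier elimination is expensive. We do not claim a polynomial running time.

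Theorem 3 applies equally when all predicates are affine in one derivative $y^{(k)}$, $k<r$, since that derivative is itself the output of a chain. Two derivative orders change the picture.

**Theorem 4.** *Let $0\le k<k'\le r-1$. There are a dimension $p$, a non-nested formula $\varphi$, a computable sequence of rational initial states $x_n$ of $y^{(r)}=u$, and an undecidable set $\mathcal H\subset\mathbb N$ with the following properties.*

1. *Each predicate is a rational linear inequality in $y^{(k)}$ alone or in $y^{(k')}$ alone.*
2. *If $n\in\mathcal H$, no bounded input satisfies $\varphi$ from $x_n$.*
3. *If $n\notin\mathcal H$, some input with $|u|\le1$ satisfies $\varphi$ from $x_n$, but no trajectory from $x_n$ with bounded input obeys a finite coding of $\varphi$.*

*Proof.* After renaming $y^{(k)}$ as $y$, we may assume that the two orders are $0$ and $j$, with $1\le j\le r-1$.

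*Step 1: construction.* Take a deterministic two-counter machine for which the set $\mathcal H$ of $n$ such that it halts from counters $(n,0)$ is undecidable [22]. By inserting idle instructions, assume that its control graph has no loops and at most one edge, in either direction, between any two states.

Encode counters $(c_1,c_2)$ by $z=(z_0,z_1,z_2)=s(1,2^{-c_1},2^{-c_2})$, with $s>0$. Each edge $e$ has a guard cone $Z_e\subseteq\mathbb R^3_{\ge0}$. The guard is $z_i=z_0$ for a zero test, $z_i\le z_0/2$ for a nonzero test, and unrestricted otherwise.

Each edge also has a diagonal matrix $\Lambda_e$. Its first entry is $1/4$. The entry for a counter is $1/8$, $1/4$ or $1/2$, according as the counter is incremented, kept or decremented. The steps

$$(q,z)\to(q',\Lambda_ez),\qquad e=(q,q'),\ z\in Z_e,$$

are deterministic on positive vectors and simulate the machine.

Give $y$ one block $y_q\in\mathbb R^3$ for each control state. For $e=(q,q')$, let $\psi_e$ be the conjunction of

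$$y_q\ge0,\quad y_{q'}\ge0,\quad y_q+\Lambda_e^{-1}y_{q'}\in Z_e,\quad y_q^{(j)}+\Lambda_e^{-1}y_{q'}^{(j)}=0,$$

and of the requirement that all other blocks of $y$ and $y^{(j)}$ vanish. Put

$$\varphi=\Big(\mathsf G_{[0,1]}\bigvee_e\psi_e\Big)\wedge\mathsf F_{[0,1]}(y=0).$$

The state $x_n$ is at rest, with $s_0(1,2^{-n},1)$ in the initial block and zero elsewhere. Here $s_0>0$ is a small rational number independent of $n$.

*Step 2: infinite runs.* Suppose $n\notin\mathcal H$. Perform each step by a straight rest-to-rest motion from $z$ in block $q$ to $\Lambda_ez$ in block $q'$. The formula $\psi_e$ holds along it.

The $i$th motion has length $O(s_02^{-i})$ and takes time $O((s_02^{-i})^{1/r})$ with $|u|\le1$. For small $s_0$ the total time is at most $1$. The jet tends to zero, so the trajectory can then rest at the origin. It satisfies $\varphi$.

*Step 3: an invariant.* Take any satisfying trajectory with bounded input, and let $t^*>0$ be the first zero of $y$. Define

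$$\Psi_q=y_q+\sum_{e=(q,q')}\Lambda_e^{-1}y_{q'}+\sum_{e=(q',q)}\Lambda_ey_{q'} .$$

When $\psi_e$ holds with $e=(q,q')$, we have $\Psi_q\in Z_e$ and $\Psi_{q'}=\Lambda_e\Psi_q$, and both have zero $j$th derivative. Hence $\Psi_q$ is a polynomial of degree less than $j$ on each component of $\{t\in[0,t^*):y_q(t)\ne0\}$. These components are relatively open and together cover $[0,t^*)$.

On the initial component the polynomial is constant, since the trajectory starts at rest. If components for distinct $q,q'$ overlap, the only edge that can be active on the overlap joins $q$ and $q'$. So constancy passes from one to the other, and their values differ by one forward or backward step.

By connectedness of $[0,t^*)$, every component carries a constant configuration $(q,z)$ with $z>0$. It is linked to the initial configuration by finitely many such steps.

*Step 4: consequences.* Suppose $n\in\mathcal H$, and let $(q^h,z^h)$ be the final configuration. By determinism, the positive configurations that lead to it are closed under forward and backward steps. All of them satisfy $z_0\ge z^h_0>0$. Since $\Psi_q$ is linear in $y$, the norm $|y|$ is bounded away from zero on $[0,t^*)$. This contradicts $y(t^*)=0$ and proves claim 2.

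Finally, if the trajectory obeyed a finite coding, a single $\psi_e$ with $e=(q,q')$ would hold on some interval $(t^*-\delta,t^*)$. By Step 3, $y_q+\Lambda_e^{-1}y_{q'}$ is locally constant and nonzero there. But it tends to $0$ at $t^*$. This contradiction completes claim 3. ∎

## IV. Case Studies

### A. Single integrator model

The first case study of [4] has $\dot y=u$, $U=[-1,1]^2$, and three discs. Two of the boundary circles cross transversally, and the third meets neither. So Assumption 2 holds. Assumption 1 holds with $r=1$, and Assumption 3 holds with $u=0$.

Theorem 2 therefore applies to every formula over these discs. It needs neither the rewriting of until nor the distribution of $\mathsf G$ over disjunction used in [4], both of which can discard solutions.

### B. Second-order and unicycle models

Consider a planar double integrator with $|u|\le\bar u$ and discs of radius at least $R_0$ in general position. Sliding along one circle needs acceleration at most $|\dot y|^2/R_0$. At a crossing of two circles, a velocity tangent to both is zero. Hence Theorem 2 applies on compact subsets of $\{|\dot y|^2<\bar uR_0\}$.

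A fully actuated manipulator with affine joint-space predicates is covered wherever its torques can cancel the gravity and Coriolis terms.

For the unicycle, the position of a point at a fixed positive distance ahead of the axle has relative degree one. There is no drift, so Theorem 2 applies to locally affine predicates on that point. Predicates on the axle position itself, as in the second case study of [4], do not satisfy Assumption 1 and are not covered.

### C. Examples on the role of the assumptions

**Example 1 (Strict inequalities).** Let $\dot y=u\in[-1,1]$, and allow the strict literals $\mu_+:y>0$ and $\mu_-:y<0$. Consider

$$\mu_+\wedge\mathsf G_{[0,1]}\big((y\le0\vee\mathsf F_{[0,1]}\mu_-)\wedge(y\ge0\vee\mathsf F_{[0,1]}\mu_+)\big)\wedge\mathsf G_{[1,2]}(y=0).$$

It is satisfied by $y=\frac12(1-t)\cos\log(1-t)$ for $t<1$, continued by zero. In an obeyed finite coding, the strict leaves would have a last assigned time $t<1$. Since $y(t)\ne0$, the coding must assign a later time to a leaf of the opposite sign. So no finite coding is obeyed, for any input bound.

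**Example 2 (Convexity cannot replace Assumption 2).** Let $t_n=2^{-n^2}$ for $n\ge0$. Let $S_1$ and $S_2$ be the closed convex hulls of the arcs $\{(t,t^2):t_{n+1}\le t\le t_n\}$ with $n$ odd and $n$ even, respectively. The double integrator trajectory $(t,t^2)$ satisfies $\mathsf G_{[0,1]}(y\in S_1\vee y\in S_2)$.

Suppose that a trajectory with the same initial state and bounded input obeys a finite coding. It then stays in one $S_i$ on an initial time interval. For infinitely many $n$, this set lies in the half-plane

$$y_2\ge(t_n+t_{n+1})y_1-t_nt_{n+1}.$$

For large such $n$, we have $y_1\ge2t_{n+1}$ at time $3t_{n+1}$, and so $y_2\ge t_nt_{n+1}$. Bounded acceleration gives $y_2=O(t_{n+1}^2)$. This is impossible, because $t_n/t_{n+1}\to\infty$.

**Example 3 (The reserve in Theorem 1).** Let $\dot y=u$ with $|u|\le1$ in the plane, and take the predicate functions $y_2$ and $y_2-y_1$. Start at $(1,0)$ and repeatedly move at unit speed to the nearest point of the other boundary line. The trajectory reaches the origin in finite time.

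A dominating trajectory must be on the same line at each arrival time. With speed at most $1$, it must coincide with the original, which has infinitely many pieces. So Theorem 1 fails without a reserve.

**Example 4 (Sliding in Theorem 1).** Let $\dot y=(1,0)+u$ with $U=[-\frac14,\frac14]\times[-1,1]$, and take the predicate functions $y_2\pm y_1/4$. Assumption 3 fails at the origin. The trajectory $(t,\frac t2\sin\log t)$ alternates infinitely often between $y_2\ge y_1/4$ and $y_2\le-y_1/4$.

Every trajectory from the origin with input in $2U$ has $y_1\ge t/2$, and the two regions are disjoint where $y_1>0$. So every dominating trajectory also alternates infinitely often.

Examples 3 and 4 concern the replacement in Theorem 1, which serves all formulas at once. They do not settle whether the reserve or Assumption 3 is needed merely for a given formula to have a feasible finite coding.

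## V. Conclusions

Under uniform relative degree, locally affine non-strict predicates and a sliding condition, an arbitrarily small input reserve makes finitely many invariance conditions complete for bounded-time STL on compact state sets. Their number does not depend on any robustness margin, and the number per node grows only linearly with the number of leaves of the formula. For integrator chains with affine predicates on one derivative order and rational data, this gives a terminating synthesis procedure. With two derivative orders, no such procedure exists in general. Mixed relative degrees, tangent curved predicates and disturbances are left for future work.
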